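\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rs}{\mathcal R^*}
\newcommand{\nb}{\bar n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hl}{\hat\ell}

\title{Minimax Regret of Slate Recommendation for Intersecting Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform shows $K$ of $n$ items to each of $T$ users, who belong to $G$ overlapping groups that form $H$ intersections. For groups of frequency $\alpha$, Ling and Ziani placed the worst-case group regret between $\Omega(\sqrt{\alpha T})$ and $\tilde O(\sqrt{nKH\alpha T})$. We determine the minimax regret of the worst-off group for all values of these parameters, up to factors polylogarithmic in $n$, $H$ and $T$. For $K\le n/2$, it is the smaller of $K\alpha T$ and
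\[
\sqrt{\alpha T\,\bigl(nK+\min\{(n+K^2)\ln G,\ K^2H\}\bigr)}.
\]
We also study policies that must give every group $g_k$ regret at most $\Gamma\sqrt{\alpha_kT}$, where $\alpha_k$ is that group's own frequency. For fixed $K$, long horizons and arbitrarily many groups, the best coefficient is $\Gamma=\tilde\Theta\bigl((nH(n+H))^{1/4}\bigr)$. Our algorithms run in polynomial time and assume no relation between the preferences of different intersections.
\end{abstract}

\section{Introduction}

A recommender serves a demographic group well if the group's members do almost as well as they would under the best fixed slate for that group. When groups overlap, each recommendation counts towards several such promises. Ling and Ziani~\cite{LZ} formalized this problem. Their main theorem shows that a group of frequency $\alpha_k$ can be forced to suffer regret $\Omega(\sqrt{\alpha_kT})$. They also show that running UCB separately in each intersection gives regret $\tilde O(\sqrt{nKH_k\alpha_kT})$, where $H_k\le H$ counts the intersections inside the group.

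These bounds are far apart. The lower bound does not depend on the catalog, the slate size or the group structure, while $H_k$ can be exponential in $G$. Ling and Ziani ask whether the dependence on $H_k$ can be reduced, and show that two natural pooling heuristics can have linear regret. We improve both bounds until they meet.

\paragraph{Summary of contributions.} Write $\nb=n-K$ and $r=\min\{K,\nb\}$.
\begin{itemize}
\item Section~\ref{sec:pool} gives a pooling algorithm with $O(Gn)$ statistics. Its regret does not depend on $H$ and depends only logarithmically on $G$ (Proposition~\ref{prop:pool}).
\item Section~\ref{sec:pop} gives an algorithm in which intersections share only votes for items. It replaces the product $nKH$ by the sum $nK+K^2H$, for all unions of intersections at once (Proposition~\ref{prop:pop}).
\item Section~\ref{sec:limits} proves a matching lower bound (Theorem~\ref{thm:lower}). This gives our main result, Theorem~\ref{thm:main}: for every $1\le K<n$, the minimax regret over groups of frequency at most $\alpha$ is $\tilde\Theta(\min\{r\alpha T,\sqrt{\Lambda\alpha T}\})$, where
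\begin{equation}\label{eq:Lambda}
\Lambda:=r\nb+\min\{(\nb+r^2)\ln G,\ r^2H\}.
\end{equation}
\item Section~\ref{sec:limits} also shows that serving all frequencies at once has a polynomial price (Theorem~\ref{thm:all}). For $K=1$ and arbitrarily many groups, the optimal coefficient of $\sqrt{\alpha_kT}$ rises from $\sqrt{n+H}$ to $(nH(n+H))^{1/4}$, up to logarithms. The bounds of~\cite{LZ} on this coefficient are $\Omega(1)$ and $\tilde O(\sqrt{nH})$.
\end{itemize}

\section{Related Work}

\noindent\textbf{Regret for Overlapping Groups:}
Blum and Lykouris~\cite{BL} obtain group guarantees from sleeping experts~\cite{FSSW}. Acharya et al.~\cite{Ach} combine one learner per group with an outer learner, under full feedback. Our pooling algorithm has the same two layers. Under bandit feedback, the sleeping version of EXP4 of Nguyen and Mehta~\cite{NM} gives group regret $O(\sqrt{nT\log(nG)})$ for $K=1$. That case of Proposition~\ref{prop:pool} is therefore essentially known.

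\smallskip
\noindent\textbf{Slates and Semi-Bandit Feedback:}
For a single group and $K\le n/2$, the minimax rate $\sqrt{nKT}$ is known~\cite{ABL,TopRank}, so the term $r\nb$ in~\eqref{eq:Lambda} is classical. Zimmert, Luo and Wei~\cite{ZLW} handle $K>n/2$ by regularizing both inclusion and exclusion probabilities. Wen~\cite{Wen} controls the variance of semi-bandit estimates by negatively correlated sampling. We use both ideas. Lower bounds for bandits with expert advice~\cite{CIM} allow arbitrary advice, whereas each comparator here is a constant slate on a group.

\smallskip
\noindent\textbf{Sharing Exploration:}
Awerbuch and Kleinberg~\cite{AK} study how an unknown subset of agents can compete with its best common arm. Gossip algorithms~\cite{SGS} spread good arms by recommendation. Closest to Proposition~\ref{prop:pop} are Lee et al.~\cite{Lee} and Lu and Zhang~\cite{LuZ}. They test random arms in each context at several accuracies and pass on the good ones. For $K=1$, the latter obtain regret $\tilde O(\sqrt{q(n+H)T})$ when the $H$ contexts have only $q$ distinct mean vectors. We allow slates and arbitrary mean vectors. Penalized UCB indices, and the default-versus-planted instances in Lemma~\ref{lem:row}, come from Lattimore's work on the Pareto regret frontier~\cite{Lat}. Exponential perturbations are familiar from Kalai and Vempala~\cite{KV}.

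\section{Model}

We use the model of~\cite{LZ} with $V_{\max}=1$. All regret bounds scale linearly with $V_{\max}$.

\paragraph{Users and Intersections.}
Users arrive i.i.d.\ over $T$ rounds. Each has an attribute vector, which determines membership in the base groups $g_1,\dots,g_G$. The universal group $g_0$ contains everyone. The platform sees only which groups are active, that is, the user's \emph{intersection} $x_t$. At most $H$ intersections have positive probability $p_x$. We identify a group with its set $X$ of intersections and write $\alpha_X=\sum_{x\in X}p_x$ and $\alpha_k=\alpha_{g_k}$.

\paragraph{Items and Feedback.}
User $t$ has valuations $v_t\in[0,1]^n$. They are independent across items given the full attribute vector. Since that vector is not observed, they may be dependent given $x_t$. The platform sees $x_t$, serves a slate $S_t$ of $K$ items, and observes $v_{t,j}$ for $j\in S_t$. Let $\mu_{x,j}=\E[v_{t,j}\mid x_t=x]$. For any vector $z$, write $z(S)=\sum_{j\in S}z_j$.

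\paragraph{Benchmarks and Metrics.}
For a set $X$ of intersections, let
\[
R_X:=\max_{|S|=K}\E\sum_t\one[x_t\in X]\bigl(\mu_{x_t}(S)-\mu_{x_t}(S_t)\bigr).
\]
Then $R_k:=R_{g_k}$ is the group regret of~\cite{LZ}. Two slates differ in at most $r$ items, so $R_X\le r\alpha_XT$ for every policy.

\begin{definition}[Minimax Group Regret]
Let $\Rs:=\inf\sup\max_{1\le k\le G}R_k$. The infimum is over policies that know $n,K,G,H,\alpha,T$. The supremum is over instances with at most $H$ intersections and $G$ base groups, not necessarily distinct, each of frequency at most $\alpha$.
\end{definition}

Throughout, $1\le K<n$, $H\ge2$, $\alpha\in(0,1]$ and $m:=\alpha T\ge1$. We put $L:=\ln(8nHT)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O,\tilde\Theta$ hides powers of $L$, and never a dependence on $G$.

\section{Group-Aware Policies and Their Limits}

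\subsection{Pooling with Two Learning Rates}\label{sec:pool}

Each group maintains a fractional slate, and an outer learner mixes the slates of the active groups. We round the mixture $q$ by dependent rounding~\cite{GKPS}. Given $q\in[0,1]^n$ with sum $K$, this procedure efficiently samples a $K$-set $S$ such that
\begin{equation}\label{eq:round}
\Pr(j\in S)=q_j,\qquad \Pr(i,j\in S)\le q_iq_j\quad(i\ne j).
\end{equation}

\begin{algorithm}[ht]
\caption{Two-Rate Pooling}\label{alg:pool}
\textbf{Initialize:} For $k=0,\dots,G$, set $w_k=1$ and $u_k=(K/n,\dots,K/n)$. Fix $\eta,\gamma>0$.\\
\textbf{For} each round $t$, with $k$ ranging over the active groups:
\begin{enumerate}
\item \textbf{Serve:} Let $\bar w_k=w_k/\sum_{k'}w_{k'}$ and $q=\sum_k\bar w_ku_k$. Draw $S_t$ as in~\eqref{eq:round}.
\item \textbf{Estimate:} Let $\hl_j=(1-v_{t,j})\one[j\in S_t]/q_j$, and
\[
f_{kj}=-\tfrac1\eta\ln(1-u_{kj}+u_{kj}e^{-\eta\hl_j}),\qquad f_k=\sum_jf_{kj},\qquad
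\bar f=-\tfrac1\gamma\ln\sum_k\bar w_ke^{-\gamma f_k}.
\]
\item \textbf{Inner Update:} Subtract $\eta\hl_j$ from the log-odds of $u_{kj}$. Then add one constant to all log-odds of $u_k$ so that its entries again sum to $K$.
\item \textbf{Outer Update:} Multiply $w_k$ by $e^{\gamma(\bar f-f_k)}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Pooling]\label{prop:pool}
For suitable $\eta,\gamma$, Algorithm~\ref{alg:pool} gives every group with $\alpha_k\le\alpha$ regret
\[
R_k\le C\sqrt{m\bigl(r\nb\ln(en/r)+(\nb+r^2)\ln(G+1)\bigr)}.
\]
\end{proposition}
Proof in Appendix~\ref{app:pool}. The separate rates keep $\ln G$ from multiplying $r\nb$.

\subsection{Intersection-Fitting with Shared Votes}\label{sec:pop}

For rich collections of groups, $\ln G$ can be of order $H$. Our second algorithm uses only the identity of the intersection. Each intersection runs UCB, but subtracts a random handicap from each item's index, so it explores only a few items closely. Items that other intersections serve often tend to receive smaller handicaps.

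\begin{algorithm}[ht]
\caption{Popularity UCB}\label{alg:pop}
\textbf{Initialize:} Fix a budget function $b$. Let $W=n+KH$ and $w_j=W/n$ for every item $j$. Divide time into epochs $e=0,1,\dots$, where epoch $e$ has $M=\lceil20L\rceil$ phases of $16^e$ rounds each.\\
\textbf{For} each phase, and each intersection $x$ that arrives in it:
\begin{enumerate}
\item \textbf{Draw Handicaps:} Let $s_x$ be the number of arrivals of $x$ in the last phase of the previous epoch, or $1$ if there were none. Draw independent exponential variables $\Delta_{x,j}$ with rates $\beta_{x,j}=b(s_x)w_j/W$. Reset the counts $N_{x,j}$ and empirical means $\hat\mu_{x,j}$.
\item \textbf{Serve:} At each arrival of $x$, serve the $K$ items with the largest $U_{x,j}-2\Delta_{x,j}$ and update their statistics. Here $U_{x,j}=\min\{1,\hat\mu_{x,j}+\sqrt{L/N_{x,j}}\}$, with $U_{x,j}=1$ if $N_{x,j}=0$.
\item \textbf{Vote:} When the phase ends, add $1$ to $w_j$ for each item $j$ that was served on at least half of the arrivals of $x$ in the phase.
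\end{enumerate}
\end{algorithm}

\begin{proposition}[Shared votes]\label{prop:pop}
The following bounds hold for sets $X$ of intersections.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:pop} with $b(s)=\lambda s$ and $\lambda=L^{-1}\sqrt{KW/m}$ has
\[
R_X\le CL^3\sqrt{K(n+KH)\,m}\quad\text{for every $X$ with $\alpha_X\le\alpha$}.
\]
\item[(b)] Algorithm~\ref{alg:pop} with $b(s)=\kappa\sqrt s$ and $\kappa=L^{-2}(K^2nW/H)^{1/4}$ has
\[
R_X\le CL^3\sqrt K\,\bigl(nH(n+KH)\bigr)^{1/4}\sqrt{\alpha_XT}\quad\text{for every $X$}.
\]
\item[(c)] With zero handicaps and no resets, $R_X\le C\nb\sqrt{LHm}$ for every $X$ with $\alpha_X\le\alpha$.
\end{enumerate}
\end{proposition}
Proof in Appendix~\ref{app:pop}. The key step bounds the loss from under-exploring an item by the rate at which its weight grows. A weight can double only logarithmically many times, so this loss soon becomes small. Part (c) is needed only for $K>n/2$.

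\subsection{Matching Lower Bounds}\label{sec:limits}

\begin{theorem}[Group lower bound]\label{thm:lower}
With $\Lambda$ as in~\eqref{eq:Lambda},
\[
\Rs\ge c\min\Bigl\{rm,\ \sqrt{m\bigl(r\nb+r^2\min\{\ln G,H\}+\Lambda/\ln n\bigr)}\Bigr\}.
\]
The part $c\min\{rm,\sqrt{r\nb m}\}$ can be forced on any prescribed group of frequency exactly $\alpha$.
\end{theorem}
Proof in Appendix~\ref{app:lower}. The last sentence contains the lower bound of~\cite{LZ}, up to its constant. For the other terms, we hide a block of items that suits one group among decoy blocks that suit random sets of intersections.

\begin{theorem}[Minimax group regret]\label{thm:main}
For all $n,K,G,H,\alpha,T$ as above,
\[
\frac{c}{\sqrt{\ln n}}\min\{rm,\sqrt{\Lambda m}\}\ \le\ \Rs\ \le\ CL^3\min\{rm,\sqrt{\Lambda m}\}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. Every policy achieves $rm$. Proposition~\ref{prop:pool} achieves $C\sqrt{Lm(r\nb+(\nb+r^2)\ln G)}$, because $\nb+r^2\le2r\nb$. Proposition~\ref{prop:pop} achieves $CL^3\sqrt{m(r\nb+r^2H)}$, by part (a) if $K\le n/2$ and by part (c) otherwise. Run the policy with the smaller bound.
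\end{proof}

Theorem~\ref{thm:main} gives all groups of frequency at most $\alpha$ the same guarantee. One may instead ask that each group's regret scale with its own frequency. Small groups then need broad exploration, and the large groups containing them pay for it.

\begin{theorem}[All frequencies at once]\label{thm:all}
Let $T\ge64\nb H\sqrt{\min\{\nb,H\}}$. Suppose that a policy guarantees $R_k\le\Gamma\sqrt{\alpha_kT}$ for every group, in every instance with at most $H$ intersections and any number of groups. Then
\[
\Gamma\ge\tfrac1{64}\bigl(\nb H\max\{\nb,H\}\bigr)^{1/4}.
\]
Together with Proposition~\ref{prop:pop}(b), this shows that for each fixed $K$ the best coefficient is $\tilde\Theta\bigl((nH(n+H))^{1/4}\bigr)$.
\end{theorem}
Proof in Appendix~\ref{app:all}.

\section{Discussion and Conclusion}

The quantity $\Lambda$ has two parts. The term $r\nb$ is what a group would pay if it were alone. The remainder is the cost of overlap. A platform can pay it by learning which group to follow, or by learning a short list of items in each intersection. Up to logarithms, no policy improves on the cheaper of these two options.

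\paragraph{Limitations.}
We have not optimized the constants or the logarithms, and we report no experiments. For $r>1$, the terms of Theorem~\ref{thm:lower} that involve $G$ use valuations that are correlated within an intersection. The model allows this, but the rate may be smaller when group memberships are the only attributes. Theorem~\ref{thm:all} uses $2^H-1$ groups, and we prove that it is tight only for fixed $K$.

\paragraph{Future work.}
It remains to find the exact dependence on $K$ in Theorem~\ref{thm:all}, and to remove the logarithmic gap in Theorem~\ref{thm:main}.

\appendix
\section{Omitted Proofs}

Besides the usual tail bounds, we use three standard facts.
\begin{itemize}
\item \emph{Bretagnolle--Huber}~\cite[Ch.~14]{LS}: $P(E)+Q(E^c)\ge\frac12e^{-\KL(P\|Q)}$ for every event $E$.
\item \emph{VC approximation}~\cite[Sec.~8.3]{Ver}: for a probability measure and a class of sets of VC dimension at most $v$, some list of $G$ points has empirical measure within $C\sqrt{v/G}$ of it on every set in the class.
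\item \emph{Harris's inequality}: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}: Group Lower Bound}\label{app:lower}

An \emph{anchor} is an item of constant value $1$. A \emph{row} consists of one default item and $N$ challengers. Let $0<\epsilon\le1/8$. In a given intersection, a row has a state $J\in\{0,\dots,N\}$. Its valuations there are Bernoulli and independent of everything else. The default has mean $\frac12+\epsilon$. If $J\ge1$, challenger $J$ is \emph{planted} and has mean $\frac12+2\epsilon$. All other challengers have mean $\frac12$.

\begin{lemma}\label{lem:row}
Fix a policy and all of an instance except the state of one row in one intersection $x$. Let $s=p_xT$. Let $A$ be the expected total number of servings of the row's challengers to $x$ in state $0$. Let $B_J$ be the expected number of arrivals of $x$ that are not served challenger $J$ in state $J$, and let $B=\frac1N\sum_{J\ge1}B_J$. Then
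\[
\frac{A}{N\min\{s,\epsilon^{-2}\}}+\frac Bs\ge\frac1{16}.
\]
\end{lemma}
\begin{proof}
Let $A_J$ be the part of $A$ due to challenger $J$. We have $\kl(\frac12,\frac12+2\epsilon)=-\frac12\ln(1-16\epsilon^2)\le16\epsilon^2$. By the chain rule, the divergence between states $0$ and $J$ on any prefix of the history is at most $16\epsilon^2A_J$. Apply Bretagnolle--Huber to the event that $J$ is served in round $t$, conditionally on $x_t=x$. Multiplying by $p_x$ and summing over $t$ gives
\[
A_J+B_J\ge\tfrac s2e^{-16\epsilon^2A_J}.
\]
So either $A_J\ge\min\{s,\epsilon^{-2}\}/16$, or $B_J\ge s/(2e)-s/16\ge s/16$. Average over $J$.
\end{proof}

\paragraph{The term $r\nb$.}
Let all base groups equal one intersection of frequency $\alpha$. Use $K-r$ anchors and $r$ rows, each with $N=\lfloor\nb/r\rfloor$ challengers. Any remaining items have value $0$. Draw the states independently: each is $0$ with probability $1/2$, and otherwise uniform on $[N]$.

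An optimal slate consists of the anchors, the planted items, and enough defaults to fill it. Measuring all means from $\frac12+\epsilon$ shows that a slate loses at least $\epsilon$ for each planted item it omits, plus $\epsilon$ for each unplanted challenger it contains. By Lemma~\ref{lem:row}, applied to each row given the other states, the average regret is at least $\frac{r\epsilon}{32}\min\{m,N\epsilon^{-2}\}$. Taking $\epsilon=\frac18\min\{1,\sqrt{N/m}\}$ gives
\begin{equation}\label{eq:first}
\Rs\ge\tfrac r{256}\min\{m,\sqrt{Nm}\}\ge c\min\{rm,\sqrt{r\nb m}\}.
\end{equation}
This also proves the last sentence of the theorem.

\paragraph{The overlap terms.}
Now let $N$ be any integer with $2\le N\le1+\nb/r$, and put $\nu=\max\{1,N/K\}$. We will show that
\begin{equation}\label{eq:second}
\Rs\ge c\,r\min\Bigl\{m,\sqrt{m\min\{\nu\ln G,H\}/\ln N}\Bigr\}.
\end{equation}
The choice $N=2$ gives the term $r^2\min\{\ln G,H\}$. The choice $N=1+\lfloor\nb/r\rfloor\le n$ has $r^2\nu\ge\max\{r^2,\nb\}$, and with~\eqref{eq:first} it gives the term $\Lambda/\ln n$.

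Let $G_0$ be a large absolute constant. If $H=2$ or $G<\max\{N^4,G_0\}$, then $\min\{\nu\ln G,H\}/\ln N\le CN$. In that case~\eqref{eq:second} follows from~\eqref{eq:first}, since $r^2N\le2r\nb$. Otherwise set
\[
h=\min\{\lfloor(H-1)/2\rfloor,\lfloor\sqrt G\rfloor\},\qquad d=(\ln G)/64\ge1.
\]
Since $\sqrt G\ge NG^{1/4}$, we have $h\ge c\min\{H,\nu\ln G\}$. Let $\mathsf U$ be uniform on $\{\pm1\}^h$.

\begin{lemma}\label{lem:code}
There are $\omega_1,\dots,\omega_G\in\{\pm1\}^h$ such that $\frac{2^h}G\sum_kQ(\omega_k)\ge\frac14$ for every product distribution $Q$ with $\KL(Q\|\mathsf U)\le2d$.
\end{lemma}
\begin{proof}
Choose the list to approximate $\mathsf U$ on all halfspaces within $C\sqrt{(h+1)/G}\le CG^{-1/4}$. Let $\varphi=2^hQ$. For $a>0$, the set $\{\varphi>a\}$ is the intersection of the cube with a halfspace, because $\ln\varphi$ is a sum of functions of single coordinates. (If a coordinate is deterministic, replace $\ln0$ by a sufficiently negative number.)

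We have $\E_Q(\ln\varphi)_+\le2d+1/e\le3d$. Hence $\E_{\mathsf U}\min\{\varphi,e^{6d}\}\ge Q(\varphi\le e^{6d})\ge\frac12$. Integrating over the level sets gives
\[
\frac1G\sum_k\varphi(\omega_k)\ge\frac12-Ce^{6d}G^{-1/4}=\frac12-CG^{-5/32}\ge\frac14.\qedhere
\]
\end{proof}

\emph{The instances.} With probability $\alpha$, a user is \emph{typed} and has a uniform type $(y,\zeta)\in[h]\times\{\pm1\}$. Other users belong to no base group and have fixed, uninformative valuations. A typed user belongs to $g_k$ if $\zeta=\omega_k(y)$. Each group has frequency $\alpha/2$, and there are at most $2h+1\le H$ intersections. We reveal the type to the policy, which can only help it.

Use $K-r$ anchors, and split the other $\nb+r$ items into $N$ blocks of at least $r$ items each. Block $j$ has a pattern $\xi_j\in\{\pm1\}^h$. A user of type $(y,\zeta)$ gives all items of block $j$ one common Bernoulli value with mean $\frac12+\epsilon\zeta\xi_j(y)$, independently across blocks. These coins are part of the unobserved attribute vector. For a small absolute constant $c_0$, take
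\[
\epsilon^2=c_0\min\{1,\ \nu d/m,\ h/(m\ln N)\}.
\]
Under the law $P_0$, the patterns are independent and uniform. Under $P_j$, we instead set $\xi_j=\omega_k$ for a uniform $k\in[G]$, and we evaluate the group $g_k$.

Every slate has at least $r$ non-anchor items. Select $r$ of them from $S_t$ by a fixed rule, and let $J_t$ be the block of a uniformly random selected item. Let $E_{j,t}$ be the event that user $t$ is typed and $\xi_j(y_t)=\zeta_t\ne\xi_{J_t}(y_t)$. Compare $S_t$ with the slate made of the anchors and $r$ items of block $j$. The $K-r$ unselected items are worth at most as much as the anchors. So the policy's worst-case regret is at least
\begin{equation}\label{eq:events}
\frac{2r\epsilon}N\sum_{j,t}P_j(E_{j,t}).
\end{equation}

\emph{What the policy learns under $P_0$.} Given the history before round $t$, the bits $\xi_j(y)$ remain independent. Let $Q_{j,t}$ be the posterior of $\xi_j$. We need two estimates.

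First, $\E_0\KL(Q_{j,t}\|\mathsf U)$ is the mutual information between $\xi_j$ and the history. Condition on the other patterns, which can only increase it, and compare with the instance in which block $j$ has fair coins. This bounds it by $\kl(\frac12+\epsilon,\frac12)\le4\epsilon^2$ times the expected number of typed rounds that observe block $j$. A round observes at most $\min\{K,N\}=N/\nu$ blocks, so the average over $j$ is at most $4\epsilon^2m/\nu$. For an independent uniform $j$, Markov's inequality gives
\begin{equation}\label{eq:info}
\KL(Q_{j,t}\|\mathsf U)\le d\quad\text{with probability at least }15/16.
\end{equation}

Second, fix $y$. With probability at least $15/16$, at most $s=16m/h$ earlier users have first coordinate $y$. The posterior log-odds of $\xi_i(y)$ equal $\ln\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon$ times the sum of $\zeta(2v-1)$ over the observed values $v$ of block $i$ on these users. Given the patterns, the successive terms are i.i.d.\ signs with mean $\pm2\epsilon$. Apply Hoeffding's maximal inequality and a union bound over blocks. With probability at least $15/16$, all partial sums of length at most $s$ are at most $2\epsilon s+\sqrt{2s\ln(32N)}$ in absolute value. For small $c_0$, all the log-odds are then at most $\ln3$ in absolute value. Thus, with probability at least $7/8$,
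\begin{equation}\label{eq:bits}
\text{each of $\xi_1(y),\dots,\xi_N(y)$ takes each sign with posterior probability at least $1/4$.}
\end{equation}

\emph{Change of measure.} Condition on user $t$ being typed. The type is independent of the past. With probability at least $1-\frac1{16}-\frac18-\frac1N\ge\frac14$, we have~\eqref{eq:info}, we have~\eqref{eq:bits} at $y_t$, and $j\ne J_t$. In that case $E_{j,t}$ has probability at least $1/16$ given $j$, the history, the type and $J_t$.

Conditioning further on $E_{j,t}$ fixes one bit of $\xi_j$. Its law is then a product distribution with divergence at most $d+\ln2\le2d$ from $\mathsf U$. By Lemma~\ref{lem:code}, the density
\[
\frac{dP_j}{dP_0}=\frac{2^h}G\,\#\{k:\omega_k=\xi_j\}
\]
has conditional mean at least $1/4$. Therefore $\frac1N\sum_jP_j(E_{j,t})\ge\alpha/256$. The bound~\eqref{eq:events} is then at least $r\epsilon m/128$, which proves~\eqref{eq:second}. \qed

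\subsection{Proof of Theorem~\ref{thm:all}: All Frequencies at Once}\label{app:all}

Take $H$ equally likely intersections, and make every nonempty set of them a base group. Use $K-1$ anchors and one row with $\nb$ challengers. Put $u=\min\{\nb,H\}$ and $\epsilon^2=\nb H\sqrt u/T$. Then $\epsilon\le1/8$ and $\epsilon^{-2}\le T/H$.

Draw the states $J_x$ independently across intersections: each is $0$ with probability $1/2$, and otherwise uniform on $[\nb]$. Let $X_j=\{x:J_x=j\}$. Let $\bar A,\bar B$ be the quantities of Lemma~\ref{lem:row}, averaged over $x$ and over the other states.

On $X_0$, compare with the anchors and the default. Each serving of a challenger costs at least $\epsilon$. On $X_j$, compare with the anchors and challenger $j$. Each round that omits $j$ costs at least $\epsilon$. At most $u$ of the sets $X_1,\dots,X_{\nb}$ are nonempty. The assumed guarantee and Cauchy--Schwarz give
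\[
\tfrac12\epsilon H\bar A\le\E R_{X_0}\le\Gamma\sqrt T,\qquad
\tfrac12\epsilon H\bar B\le\E\sum_{j\ge1}R_{X_j}\le\Gamma\sqrt{uT}.
\]
By Lemma~\ref{lem:row},
\[
\frac1{16}\le\frac{\epsilon^2\bar A}{\nb}+\frac{H\bar B}T
\le\frac{2\Gamma\epsilon\sqrt T}{\nb H}+\frac{2\Gamma\sqrt u}{\epsilon\sqrt T}
=\frac{4\Gamma u^{1/4}}{\sqrt{\nb H}}.
\]
The claim follows because $\nb H/u=\max\{\nb,H\}$. \qed

\subsection{Proof of Proposition~\ref{prop:pool}: Pooling}\label{app:pool}

Assume $\eta\le1/2$ and $\gamma\le1/(8r)$. Fix a group $g_k$ and a slate $S$.

\paragraph{The two layers.}
Let $D(u,u')=\sum_j\kl(u_j,u'_j)$. Subtracting $\eta\hl$ from the log-odds changes $D(\one_S,u_k)$ by exactly $\eta(\hl(S)-f_k)$. The common shift is the Bregman projection onto $\{\sum_ju_j=K\}$, so it does not increase $D(\one_S,u_k)$. The initial value is $K\ln(n/K)+\nb\ln(n/\nb)\le r\ln(en/r)$. The outer update preserves total weight, so $w_k\le G+1$ at all times. Telescoping both layers gives
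\begin{equation}\label{eq:layers}
\sum_{t:\,x_t\in g_k}\bigl(\bar f-\hl(S)\bigr)\le\frac{r\ln(en/r)}\eta+\frac{\ln(G+1)}\gamma.
\end{equation}

\paragraph{One round.}
We compare $\bar f$ with $\langle q,\hl\rangle$. Expectations in this paragraph are conditional on the past and on $x_t$, and $i$ ranges over the active groups. Let $I=\{j:q_j<1/2\}$. Then $|I|\le2\nb$ and $|I^c|\le2K$, so
\[
\sum_{j\in I}u_{ij}\le2r,\qquad\sum_{j\notin I}(1-u_{ij})\le2r.
\]
For $j\in I$, use $\ln(1+a)\le a$ and Jensen's inequality. For $j\notin I$, use $\eta\hl_j\le1$ and the identity $\eta(\hl_j-f_{ij})=\ln(u_{ij}+(1-u_{ij})e^{\eta\hl_j})$. These give
\begin{align*}
\max\{0,\,u_{ij}(\hl_j-\tfrac\eta2\hl_j^2)\}&\le f_{ij}\le u_{ij}\hl_j&&(j\in I),\\
0&\le\hl_j-f_{ij}\le(1-u_{ij})(\hl_j+\eta\hl_j^2)\le4(1-u_{ij})&&(j\notin I).
\end{align*}
Since $\E\hl_j^2\le1/q_j$, it follows that
\begin{equation}\label{eq:inner}
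\E\Bigl[\langle q,\hl\rangle-\sum_i\bar w_if_i\Bigr]\le\frac{\eta|I|}2+\eta\sum_{j\notin I}\frac{1-q_j}{q_j}\le2\eta\sum_j(1-q_j)=2\eta\nb.
\end{equation}
Let $\tilde f_i=f_i-\hl(I^c)$. The same inequalities show that $-8r\le\tilde f_i\le\sum_{j\in I}u_{ij}\hl_j$. Since $e^{-a}\le1-a+a^2$ for $a\ge-1$, we have $\sum_i\bar w_if_i-\bar f\le\gamma\sum_i\bar w_i\tilde f_i^2$. By~\eqref{eq:round},
\begin{equation}\label{eq:outer}
\E\sum_i\bar w_i\tilde f_i^2\le64r^2+\sum_i\bar w_i\Bigl[\sum_{j\in I}\frac{u_{ij}}{q_j}+\Bigl(\sum_{j\in I}u_{ij}\Bigr)^2\Bigr]\le2\nb+68r^2.
\end{equation}

\paragraph{Tuning.}
The estimates $\hl$ are unbiased, so \eqref{eq:layers}--\eqref{eq:outer} yield
\[
R_k\le\frac{r\ln(en/r)}\eta+2\eta\nb m+\frac{\ln(G+1)}\gamma+68\gamma(\nb+r^2)m.
\]
Take $\eta^2=r\ln(en/r)/(\nb m)$ and $\gamma^2=\ln(G+1)/((\nb+r^2)m)$. If this violates $\eta\le1/2$ or $\gamma\le1/(8r)$, then $m<4\ln(en/r)$ or $m<64\ln(G+1)$. In either case the claim follows from $R_k\le rm$. \qed

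\subsection{Proof of Proposition~\ref{prop:pop}: Shared Votes}\label{app:pop}

\paragraph{One intersection in one phase.}
Fix an intersection and drop its subscript. Suppose it has rates $\beta$ and receives $s\in[1,T]$ arrivals. Write $|\beta|=\sum_j\beta_j$. Let $\mathcal E$ be the event that every empirical mean stays within $\sqrt{L/N_j}$ of $\mu_j$. By Hoeffding's inequality,
\[
\Pr(\mathcal E^c\mid\Delta)\le2nTe^{-2L}\le1/(2T).
\]
This needs no independence across items. On $\mathcal E$ we have $0\le U_j-\mu_j\le\rho(N_j)$, where $\rho(0)=1$ and $\rho(a)=2\sqrt{L/a}$ for $a\ge1$. Hence, for each item $i$,
\begin{equation}\label{eq:cost}
\sum_{t:\,i\in S_t}(U_i-\mu_i-\Delta_i)_+\le Z_i:=\sum_{a=0}^{s-1}(\rho(a)-\Delta_i)_+.
\end{equation}
The density of $\Delta_i$ is at most $\beta_i$, so $\E(\rho-\Delta_i)_+\le\beta_i\rho^2/2$. Therefore $\E\sum_iZ_i\le3L^2|\beta|$.

For $z\in\mathbb R^n$ and $\sigma>0$, define the \emph{threshold} $\tau_\sigma(z)$ as the unique solution $\tau$ of
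\[
\min_{|S|=K}\sum_{i\in S}(\tau-z_i)_+=\sigma.
\]
It is nondecreasing in $z$. For $K=1$, it equals $\max_iz_i+\sigma$. With $\Delta$ drawn at rates $\beta$, define the \emph{shortfall} of item $j$ as
\[
\psi_j(\beta,\sigma)=\E\min\bigl\{\Delta_j,\ (\mu_j-\tau_\sigma(\mu-\Delta))_+\bigr\}.
\]
Writing $\Delta_i$ as a unit exponential divided by $\beta_i$ shows that $\psi_j$ is nonincreasing in every coordinate of $\beta$.

\begin{lemma}\label{lem:cell}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] The expected regret in the phase against any slate $S$ is at most
\[
3L^2|\beta|+s\sigma+s\sum_{j\in S}\psi_j(\beta/2,\sigma)+Ks/T.
\]
\item[(ii)] If $s\sigma\ge12L^2|\beta|$, the intersection votes for $j$ with probability at least $\beta_j\psi_j(\beta,\sigma)/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z=\mu-2\Delta$ and $\tau=\tau_\sigma(z)$. Let $S^\circ$ index $K$ largest entries of $z$. On $\mathcal E$, optimism gives $\sum_{i\in S_t}(U_i-2\Delta_i)\ge z(S^\circ)$. With~\eqref{eq:cost}, this implies $\sum_t\mu(S_t)\ge s\,z(S^\circ)-\sum_iZ_i$. The slate $S^\circ$ attains the minimum that defines $\tau$, so
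\[
z(S^\circ)+\sigma=\sum_{i\in S^\circ}\max\{z_i,\tau\}\ge\sum_{j\in S}\max\{z_j,\tau\}=\mu(S)-\sum_{j\in S}\min\{2\Delta_j,\mu_j-\tau\}.
\]
Replace $\mu_j-\tau$ by its positive part and take expectations, noting that $2\Delta$ has rates $\beta/2$. The event $\mathcal E^c$ contributes at most $Ks/T$.

(ii) Let $\tau'$ be the threshold of $\mu-\Delta$ computed using only slates that avoid $j$. It does not depend on $\Delta_j$, and $\tau'\le\tau_\sigma(\mu-\Delta)$. Suppose that $\mathcal E$ holds and that
\begin{equation}\label{eq:win}
\sum_{i\ne j}Z_i\le6L^2|\beta|,\qquad2\Delta_j\le\mu_j-\tau'.
\end{equation}
In a round that omits $j$, every served item has $U_i-2\Delta_i\ge\mu_j-2\Delta_j\ge\tau'$. Hence
\[
\sum_{i\in S_t}(U_i-\mu_i-\Delta_i)_+\ge\sum_{i\in S_t}\bigl(\tau'-(\mu_i-\Delta_i)\bigr)_+\ge\sigma.
\]
By~\eqref{eq:cost}, at most $6L^2|\beta|/\sigma\le s/2$ rounds omit $j$. So $j$ receives the vote.

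The first condition in~\eqref{eq:win} has probability at least $1/2$ by Markov's inequality. Put $a=(\mu_j-\tau')_+$. Given the other handicaps $\Delta_{-j}$, the second condition has probability
\[
1-e^{-\beta_ja/2}\ge\tfrac12(1-e^{-\beta_ja})=\tfrac{\beta_j}2\,\E[\min\{\Delta_j,a\}\mid\Delta_{-j}].
\]
This probability and the indicator of the first condition are both nondecreasing in $\Delta_{-j}$. By Harris's inequality,~\eqref{eq:win} has probability at least $\beta_j\psi_j(\beta,\sigma)/4$. Finally, $\Pr(\mathcal E\mid\Delta)\ge1/2$.
\end{proof}

We now prove (a) and (b). Fix $X$ and a slate $S$. We may assume $\alpha_XT\ge1$, since otherwise $R_X\le K\alpha_XT$ suffices. There are $P\le\min\{T,CL^2\}$ phases. Their nominal lengths $16^e$ sum to at most $17T$. An intersection casts at most $2K$ votes per phase, so at all times
\begin{equation}\label{eq:weights}
w_j\ge W/n\ge1,\qquad\sum_jw_j\le(1+2P)W.
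\end{equation}

\paragraph{Arrivals.}
In epoch $e$, write $m_x=16^ep_x$. Call $x$ \emph{heavy} if $m_x\ge24\cdot16^2L$, and \emph{light} otherwise. Every intersection is light in epochs $0$ and $1$. Over all phases, light intersections contribute regret at most
\begin{equation}\label{eq:light}
K\min\{\alpha_XT,\ CHL^3\}\le CK\sqrt{L^3H\alpha_XT}.
\end{equation}

For the analysis, extend the arrival sequence to complete the last phase. Call the sequence \emph{regular} if, for every phase and intersection with expected count at least $24L$, the count is within a factor $2$ of its expectation. By Chernoff's bound this fails with probability at most $2HTe^{-3L}\le1/T$, which contributes regret at most $K$. From now on, condition on a regular sequence of intersections. Given the past, different intersections act independently within a phase.

\paragraph{Calm phases.}
Let $\pi_{x,j}$ be the probability that $x$ votes for $j$ in a phase, given everything before the phase. Call the phase \emph{calm for $j$} if $\sum_x\pi_{x,j}\le8w_j$.

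If the phase is not calm, the number of votes for $j$ is a sum of independent indicators with mean above $8w_j\ge8$. By Chebyshev's inequality, $w_j$ at least doubles with probability at least $1/2$. So $1/w_j$ is multiplied by at most $3/4$ in conditional expectation. Over a whole epoch, however, $w_j$ grows by a factor of at most $1+HM$. Thus a complete epoch has no calm phase for $j$ with probability at most
\[
(1+HM)(3/4)^M\le1/(nT).
\]
Consequently, the epochs whose predecessor lacks a calm phase for some item contribute at most $K$ to the expected regret in total.

\paragraph{Regret of a phase.}
Consider a phase of epoch $e$ and condition on its past. Suppose every item had a calm phase in epoch $e-1$. Let $\theta_{x,j}$ be the value of $\pi_{x,j}/w_j$ in the first such phase for $j$. By calmness and~\eqref{eq:weights},
\begin{equation}\label{eq:theta}
\sum_x\theta_{x,j}\le8,\qquad\theta_{x,j}\le n/W.
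\end{equation}

Let $x$ be heavy in epoch $e$. By regularity, $s_x\in[m_x/32,m_x/8]$ in epoch $e$, and $s_x\in[m_x/512,m_x/128]$ in epoch $e-1$. So $b(s_x)$ has at least doubled, for either choice of $b$. Weights never decrease. The current rates therefore satisfy $\beta_x/2\ge\beta'_x$ coordinatewise, where $\beta'_x$ denotes the rates in any phase of epoch $e-1$.

Both $|\beta_x|$ and $|\beta'_x|$ are at most $(1+2P)b(m_x)$. Each phase of epoch $e-1$ has at least $m_x/32$ arrivals of $x$. So Lemma~\ref{lem:cell}(ii) applies in all those phases with
\[
\sigma_x=384L^2(1+2P)\,b(m_x)/m_x.
\]
Use it in the first calm phase for $j$. By monotonicity of the shortfall,
\[
\psi_{x,j}(\beta_x/2,\sigma_x)\le\psi_{x,j}(\beta'_x,\sigma_x)\le\frac{8\pi_{x,j}}{\beta'_{x,j}}\le\frac{CW\theta_{x,j}}{b(m_x)}.
\]
The current phase has at most $2m_x$ arrivals of $x$. By Lemma~\ref{lem:cell}(i), its regret on the heavy part of $X$ is at most
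\begin{equation}\label{eq:phase}
C\sum_{x\in X\text{ heavy}}\Bigl[L^4b(m_x)+\frac{Wm_x}{b(m_x)}\sum_{j\in S}\theta_{x,j}\Bigr],
\end{equation}
apart from the terms $Ks/T$, which sum to at most $K$ over the horizon.

\paragraph{Parts (a) and (b).}
For $b(s)=\lambda s$, \eqref{eq:theta} bounds~\eqref{eq:phase} by $C(L^4\lambda\alpha_X16^e+KW/\lambda)$. Summing over phases gives
\[
C(L^4\lambda m+L^2KW/\lambda)\le CL^3\sqrt{KWm}.
\]
For $b(s)=\kappa\sqrt s$, Cauchy--Schwarz and~\eqref{eq:theta} give
\[
\sum_{x\in X}\sqrt{m_x}\le\sqrt{H\alpha_X16^e},\qquad
\sum_{x\in X}\sqrt{m_x}\,\theta_{x,j}\le\sqrt{8\alpha_X16^en/W}.
\]
The sum of $\sqrt{16^e}$ over all phases is at most $\sqrt{17PT}\le CL\sqrt T$. The total is therefore at most
\[
CL\bigl(L^4\kappa\sqrt H+K\sqrt{nW}/\kappa\bigr)\sqrt{\alpha_XT}\le CL^3(K^2nHW)^{1/4}\sqrt{\alpha_XT}.
\]
Since $W\ge KH$ and $n\ge K$, both totals absorb~\eqref{eq:light} and the additive $O(K)$ terms.

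\paragraph{Part (c).}
Consider an intersection with $s\ge1$ arrivals in total. On $\mathcal E$, optimism gives $\mu(S)-\mu(S_t)\le\sum_{i\in S_t\setminus S}\rho(N_i)$. Only $\nb$ items lie outside $S$, and each contributes at most $\sum_{a<s}\rho(a)\le5\sqrt{Ls}$. The event $\mathcal E^c$ adds at most $\nb$ in expectation. Sum over $x\in X$, and apply Jensen's inequality and Cauchy--Schwarz, to get $R_X\le C\nb\sqrt{LHm}$. \qed

\end{document}
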